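\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rtwo}{R_n^{\mathrm{two}}}
\newcommand{\Rcen}{R_n^{\mathrm{cen}}}
\newcommand{\Rpool}{R_n^{\mathrm{pool}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\plog}{\mathsf{polylog}(n)}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{The Price of Private Matching in Nonparametric Estimation\\ of Heterogeneous Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
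\maketitle

\begin{abstract}
When a heterogeneous treatment effect (HTE) is much smoother than the baseline, optimal estimators rely on rare, unusually close pairs of treated and control units. We study how well this can be done when the two groups are held at different sites and all communication between them is differentially private. Outcomes are bounded, and the unknown covariate densities on $[0,1]^d$ are bounded above and below but need not be smooth. For a $\beta$-H\"older baseline, a $\gamma$-H\"older effect with $\gamma\ge\beta$, and a fixed privacy level, we show that two sites are polynomially less accurate than a trusted curator if and only if $\beta<d\gamma/(2\gamma+d)$. Unlimited interaction does not remove this gap. Below the threshold and for $\beta\le1$, the two-site minimax risk is of exact order $n^{-3/(2+2d/\beta+d/\gamma)}$, while the curator attains the non-private rate $n^{-2/(2+d/\beta+d/\gamma)}$. We determine the two-site exponent for all $\beta\le3/2$, including privacy levels $n^{-a}$ with $0<a<1$. For larger $\beta$ below the threshold, the exact exponent remains open. The main tool is an information inequality for interactive private protocols.
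\end{abstract}

\tableofcontents

\section{Introduction and Main Results}
Treatments are often compared using data sets with different owners. For example, the sponsor of a single-arm trial holds the treated patients, and a registry supplies the controls. Neither party may be allowed to disclose individual records. This is at odds with a lesson of minimax theory. Gao and Han \cite{GH20} showed that a smooth HTE on top of a rough baseline is best estimated by finding the few treated--control pairs with exceptionally close covariates and discarding the other observations. Neither site can tell from its own data which records belong to such pairs. This paper asks how much of the benefit of matching survives when the sites must protect their records from each other.

Site $0$ holds the control group and site $1$ the treatment group. Site $k$ observes $n$ i.i.d.\ records $(X_i^k,Y_i^k)\in[0,1]^d\times\bR$, independently of the other site, with
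\begin{align}\label{eq:model}
X_i^k\sim g_k,\qquad \bE[Y_i^k\mid X_i^k]=\mu_k(X_i^k).
\end{align}
The target is the HTE $\tau\triangleq\mu_1-\mu_0$. We make three assumptions throughout.

\begin{assumption}[Baseline and HTE functions]\label{as:smooth}
For fixed $0<\beta\le\gamma$ and $L>0$, the H\"older norms satisfy $\|\mu_0\|_{C^\beta}\le L$ and $\|\tau\|_{C^\gamma}\le L$.
\end{assumption}
\begin{assumption}[Covariates]\label{as:cov}
The densities $g_0,g_1$ are unknown measurable functions with values in $[\kappa^{-1},\kappa]$, for a fixed $\kappa>1$.
\end{assumption}
\begin{assumption}[Outcomes]\label{as:out}
All outcomes lie in $[-1,1]$.
\end{assumption}

The sites communicate under differential privacy \cite{DMNS06}, in the two-party form studied in \cite{MMPRTV10}.

\begin{definition}[Private two-site protocol]
In a protocol, the sites exchange finite bit strings for finitely many rounds. Each message depends on the sender's data, the sender's private randomness and the earlier messages. The list $\Pi$ of all messages is the transcript. The protocol is $(\alpha,\delta)$-private if
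\[
\bP(\Pi\in\mathcal E\mid\mathcal D)\le e^\alpha\,\bP(\Pi\in\mathcal E\mid\mathcal D')+\delta
\]
for every set $\mathcal E$ and all inputs $\mathcal D,\mathcal D'$ that differ in one record at one site.
\end{definition}

There is no limit on the number of rounds, the length of the messages or the computing time. We study the minimax risk
\[
\Rtwo\triangleq\inf_{\Pi,\hat\tau}\ \sup\ \bE\|\hat\tau(\Pi)-\tau\|_1 ,
\]
where the infimum is over $(\alpha,\delta)$-private protocols and estimators based on the transcript, and the supremum is over all models satisfying Assumptions \ref{as:smooth}--\ref{as:out}. We compare it with two benchmarks. In $\Rcen$, a trusted curator sees both samples and publishes an $(\alpha,\delta)$-private output. In $\Rpool$, the samples are pooled and there is no privacy constraint. Thus $\Rpool\le\Rcen\le\Rtwo$.

Our first theorem gives all three risks up to constants when the baseline is at most Lipschitz.

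\begin{theorem}[Low Smoothness]\label{thm:low}
Under Assumptions \ref{as:smooth}--\ref{as:out}, let $\beta\le1$, let $\alpha>0$ be fixed, and let $0\le\delta\le1/n$. Then
\begin{align*}
\Rtwo&\asymp n^{-\frac{\gamma}{2\gamma+d}}+n^{-\frac{3}{2+2d/\beta+d/\gamma}},\\
\Rcen\asymp\Rpool&\asymp n^{-\frac{\gamma}{2\gamma+d}}+n^{-\frac{2}{2+d/\beta+d/\gamma}}.
\end{align*}
\end{theorem}

In both lines, the second term is of larger order than the first exactly when $\beta$ is below
\[
\beta_\star\triangleq\frac{d\gamma}{2\gamma+d}.
\]
In this range the theorem has a simple reading in terms of sample size. To reach accuracy $r$, an oracle who knows $\mu_0$ needs $n_{\rm or}=r^{-(2+d/\gamma)}$ observations. For a typical unit to have a match with bias $r$, one needs $n_{\rm cov}=r^{-d/\beta}\gg n_{\rm or}$ observations. The curator needs $n_{\rm or}^{1/2}n_{\rm cov}^{1/2}$, and two private sites need $n_{\rm or}^{1/3}n_{\rm cov}^{2/3}$. So matching remains useful, but its benefit shrinks by a polynomial factor, however large the constant $\alpha$ is.

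To state the results for general smoothness, define
\begin{align}\label{eq:rho}
\rho(q,a)\triangleq\frac{1-2a+q(\beta\vee1)}{2+d/\gamma+qd/(\beta\wedge1)},\qquad \rho(q)\triangleq\rho(q,0),\qquad
q_\beta\triangleq\begin{cases}2&\beta\le3/2,\\ 3/\beta&3/2<\beta\le2,\\ 1+1/\beta&\beta>2.\end{cases}
\end{align}
The three exponents in Theorem \ref{thm:low} are $\rho(0)$, $\rho(1)$ and $\rho(2)$. The number $\rho(q)$ is a weighted average of $\gamma/(2\gamma+d)$ and $\beta/d$, and it is strictly decreasing in $q$ when $\beta<\beta_\star$.

\begin{theorem}[General Smoothness]\label{thm:all}
Under Assumptions \ref{as:smooth}--\ref{as:out}, let $\alpha>0$ be fixed and $0\le\delta\le1/n$. If $\beta\ge\beta_\star$, all three risks are of order $n^{-\gamma/(2\gamma+d)}$. If $1<\beta<\beta_\star$, then $\Rcen$ and $\Rpool$ are both $n^{-\rho(1)+o(1)}$, whereas
\[
n^{-\rho(q_\beta)-o(1)}\le\Rtwo\lesssim n^{-\rho(2)}.
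\]
The two exponents agree for $\beta\le3/2$.
\end{theorem}

Since $q_\beta>1$, Theorems \ref{thm:low} and \ref{thm:all} give a dichotomy at every smoothness level. The ratio $\Rtwo/\Rcen$ is bounded if $\beta\ge\beta_\star$, and it grows at least like a positive power of $n$ if $\beta<\beta_\star$.

Our last main result locates the privacy level at which matching stops being useful.

\begin{theorem}[Vanishing Privacy Level]\label{thm:strong}
Under Assumptions \ref{as:smooth}--\ref{as:out}, let $\beta\le3/2$, let $\alpha=n^{-a}$ for a fixed $a\in(0,1)$, and let $0\le\delta\le1/n$. Put $a_\star\triangleq(1-\beta/\beta_\star)/2$. Then
\[
\lim_{n\to\infty}\frac{-\log\Rtwo}{\log n}=
\begin{cases}
\rho(2,a)&\text{if }a<a_\star,\\[2pt]
\min\left\{\frac\beta d,\ \frac{\gamma}{2\gamma+d},\ \frac{(1-a)\gamma}{\gamma+d}\right\}&\text{if }a\ge a_\star.
\end{cases}
\]
If $\beta\le1$ and $a<a_\star$, then more precisely $\Rtwo\asymp(n^3\alpha^2)^{-1/(2+2d/\beta+d/\gamma)}$.
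\end{theorem}

For $a\ge a_\star$, the optimal exponent is attained by subtracting two separately computed estimates. All of our two-site upper bounds use $\delta=0$ and one message from each site.

\subsection{Related works}
The two-sample model \eqref{eq:model} with a smooth difference is that of Gao and Han \cite{GH20}. They obtained the pooled rate up to logarithms for $\beta\le\gamma\le1$. They also tracked the noise level and the density ratio and allowed vanishing densities, which we do not. Kennedy et al.\ \cite{KBRW24} studied pointwise rates with a smooth propensity score, and Liu and Neykov \cite{LN26} studied global risks. Close pairs appear earlier in variance estimation \cite{RLTV08}. For that problem, smoothness above one was recently handled by correcting close pairs with local interpolation \cite{AL26,DMRW26}. Hou and Li \cite{HL26} obtained the corresponding pointwise HTE exponent under rough designs, and $\rho(1)$ is their exponent with the propensity smoothness set to zero. We use the pooled rates as benchmarks and claim no novelty for them. Our pseudo-outcomes use the correction of \cite{AL26,DMRW26}. For $\beta>1$, our priors follow the strategy of Aronow and Lopatto \cite{AL26}, who prescribe density-weighted moments by expanding interpolants into product functions. We need to control the interpolation defect as an operator between the two groups, which requires a different interpolant.

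Private HTE estimators with a curator were proposed in \cite{NNQCNK22}. Minimax rates for private federated regression were found in \cite{CCV24}; there, a bounded number of sites and a fixed privacy level do not change the exponent. When the variables of the same individuals are split between servers, the cost of privacy was studied in \cite{CAC25,ACC26}. In our problem the two samples are independent, and dependence between the sites arises only under the least favorable prior.

McGregor et al.\ \cite{MMPRTV10} showed that two private parties incur error of order $\sqrt n$, up to logarithms, in computing the inner product of their binary inputs, while a curator incurs constant error. See \cite{MPRV09,HMST22} for the role of cryptography in this separation. Our rates reflect the same $\sqrt n$ barrier. Their theorem does not give our lower bound, because an estimator of $\tau$ need not compute any particular function of the realized samples. Our information inequality starts from the decomposition and tensorization that Hadar et al.\ \cite{HLPS19} used for communication constraints. It then applies a privacy contraction in the spirit of \cite{DJW18}. Our protocol uses the random-sign sketch of \cite{AGMS99}. To our knowledge, the two-site rates and the dichotomy above are new.

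\subsection{Notations}
The norm $\|f\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of the derivatives of top order. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on every parameter that is held fixed, and $n$ is always sufficiently large. We write $\plog$ for a fixed power of $\log n$, $\KL$ for the Kullback--Leibler divergence, and $I(\cdot\,;\cdot)$ for mutual information. A number is \emph{dyadic} if it equals $2^{-j}$ for an integer $j\ge0$.

\subsection{Organization}
Section \ref{sec:match} presents the private matching protocol and the main lower bound. Section \ref{sec:diff} treats the regime in which differencing is optimal. Section \ref{sec:disc} discusses consequences and limitations. The appendices contain the proofs.

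\section{Private Matching}\label{sec:match}
Suppose that a fraction $\lambda\ll1$ of $N$ units have a close match in the other group. A curator can sum over the $N\lambda$ matched pairs with noise of order $\sqrt{N\lambda}$. We show that two sites can estimate the same sum with noise of order $\sqrt N/\alpha$, without identifying the pairs. The effective sample size therefore drops from $N\lambda$ to $N\lambda^2\alpha^2$. We then show that this drop is unavoidable for $\beta\le 3/2$, and that a polynomial drop is unavoidable for all $\beta<\beta_\star$.

\subsection{Estimator Construction}
We use three nested partitions of $[0,1]^d$ into cubes: \emph{regions} of side $H$, \emph{blocks} of side $h\asymp n^{-1/d}$, and \emph{cells} of side $th$. Here $H,h,t$ are dyadic and $H\ge\lceil\gamma\rceil h$. A cell is identified with its center. Within a region, $\bp(x)$ denotes the vector of monomials of degree less than $\gamma$, in coordinates that map the region to the unit cube.

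Let $s$ be the dimension of the space of polynomials of degree less than $\beta$. Fix $s$ disjoint boxes in the unit cube such that interpolation in this space, at one arbitrary point from each box, is unique and has uniformly bounded Lagrange polynomials. Small boxes around any unisolvent set of interior points have this property. We place a rescaled copy of the boxes in every block.

A block is \emph{usable} for a site if it contains at least $s+1$ of the site's records, and the second to the $(s+1)$-th of them lie in the respective boxes. In that case, let $\hat P$ be the polynomial interpolating the outcomes of those $s$ records. Let $(X,Y)$ be the first record in the block, and let $c$ be the cell containing $X$. The \emph{report} of the block is $(c,Z)$, where
\begin{align}\label{eq:report}
Z\triangleq Y+\hat P(c)-\hat P(X).
\end{align}
For $\beta\le1$ this is simply $Z=Y$. A match occurs when both sites report the same cell.

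Reports are not disclosed. Each cell is given a public random sign, and the sites release noisy signed sums, as in Algorithm \ref{alg:match}. In a product of two such sums, unmatched reports contribute mean zero.

\begin{algorithm}[t]
\caption{Private Matching}\label{alg:match}
\begin{algorithmic}
\STATE {\bfseries Input:} the two samples, privacy level $\alpha$, scales $H,h,t$.
\STATE Divide the $N=(H/h)^d$ blocks of each region into $\lceil N/B\rceil$ batches of at most $B=\lceil\alpha^{-2}\rceil$ blocks.
\STATE Site $0$ draws and announces independent uniform signs $\xi_c$, one for each cell.
\FOR{$k\in\{0,1\}$}
\STATE Site $k$ draws $n_k\sim\mathsf{Poi}(n/2)$ and forms the reports \eqref{eq:report} from its first $n_k\wedge n$ records.
\STATE For each batch, it sums $(\xi_c\bp(c),\xi_cZ)$ over its reports in the batch.
\STATE It adds independent Laplace noise of scale $C/\alpha$ to each coordinate, rounds randomly and without bias to an adjacent integer, and releases the result $(U^k,V^k)$.
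\ENDFOR
\STATE In each region, sum over batches to form $\hat\Gamma=\sum U^0(U^1)^\top$ and $\hat b=\sum(U^0V^1-U^1V^0)$.
\STATE {\bfseries Output:} $\hat\tau(x)=\bp(x)^\top\hat\Gamma^{-1}\hat b$, clipped to $[-2,2]$ (or $0$ if $\hat\Gamma$ is singular).
\end{algorithmic}
\end{algorithm}

A curator can use the same reports directly. In each region it lets $\hat\Gamma$ and $\hat b$ be the sums of $\bp(c)\bp(c)^\top$ and $\bp(c)(Z^1-Z^0)$ over the matches, with Laplace noise of scale $C/\alpha$ added to each entry.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:smooth}--\ref{as:out} hold and $\alpha\le\alpha_0$ for a fixed $\alpha_0$. For a suitable constant $C$, Algorithm \ref{alg:match} is $(\alpha,0)$-private and satisfies
\[
\bE\|\hat\tau-\tau\|_1\lesssim t^{\beta\wedge1}n^{-\beta/d}+H^\gamma+\frac1{\alpha t^d\sqrt{nH^d}}.
\]
The curator's estimator is $(\alpha,0)$-private and satisfies the same bound with the last term replaced by $(nH^dt^d)^{-1/2}+(\alpha nH^dt^d)^{-1}$.
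\end{theorem}

The three terms are the matching bias, the bias from approximating $\tau$ by a polynomial, and the stochastic error. The matched fraction is $\lambda\asymp t^d$.

\subsection{Minimax Lower Bound}
\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as:smooth}--\ref{as:out}, let $\beta<\beta_\star$, let $\alpha=\alpha_0n^{-a}$ for fixed $\alpha_0>0$ and $0\le a<a_\star$, and let $\delta\le1/n$.
\begin{enumerate}
\item[(i)] If $\beta\le1$, then $\Rtwo\gtrsim n^{-\rho(2,a)}$ and $\Rpool\gtrsim n^{-\rho(1)}$.
\item[(ii)] If $\beta>1$, then $\Rtwo\ge n^{-\rho(q_\beta,a)-o(1)}$ and $\Rpool\ge n^{-\rho(1)-o(1)}$.
\end{enumerate}
\end{theorem}

We construct priors under which a change in $\tau$ has almost no effect on the distribution of either sample alone. It shows up only as a weak dependence between the samples. The next lemma limits how well a private protocol can detect such a dependence.

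\begin{lemma}\label{lem:info}
Suppose site $0$ holds $A_1,\dots,A_T$ and site $1$ holds $B_1,\dots,B_T$. Under $Q$, all these variables are independent, and each equals a distinguished value $\varnothing$ with probability at least $1-m\ge1/2$. Under $P$, the pairs $(A_j,B_j)$ are independent and have densities $1+D_j$ with respect to their laws under $Q$. Assume that:
\begin{enumerate}
\item[(a)] each $A_j$ and each $B_j$ has the same marginal law under $P$ and $Q$;
\item[(b)] $|D_j|\le\varepsilon$, and $D_j$ vanishes if either argument is $\varnothing$;
\item[(c)] the integral operator with kernel $D_j$ from $L_2(Q_{B_j})$ to $L_2(Q_{A_j})$ has norm at most $\varrho$.
\end{enumerate}
If a protocol is $(\alpha,\delta)$-private with respect to changing one $A_j$ or one $B_j$, and $\alpha\le\alpha_0$, then
\[
\KL(P_\Pi\|Q_\Pi)\le C(\alpha_0)\,Tm\,(\alpha^2\varrho^2+\delta\varepsilon^2).
\]
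\end{lemma}

The operator norm in (c) is the maximal correlation of $A_j$ and $B_j$. For pooled data, the divergence is instead governed by the Hilbert--Schmidt norms, through $\KL(P\|Q)\le\sum_j\bE_QD_j^2$.

The priors are assembled from local pieces. Let $K\subset\bR^d$ be a cube of diameter one, and fix an integer $J\ge1$ and a number $\kappa_0>1$. A \emph{configuration} $z$ is a list of points $z_i\in K$ with group labels $k_i\in\{0,1\}$, having at most $J$ points of each label. It is \emph{pure} if at most one label occurs, and \emph{mixed} otherwise.

\begin{definition}[Masking pair]\label{def:mask}
Let $\Lambda_0,\Lambda_1$ be countably supported probability distributions on triples $(G_0,G_1,\theta)$ of measurable functions on $K$, with $\kappa_0^{-1}\le G_k\le\kappa_0$ and $\|\theta\|_{C^\beta}\le M$. Let $w(z)\in[0,1]$ be measurable, invariant under reordering of the labelled points, and equal to $1$ on pure configurations. We call $(\Lambda_0,\Lambda_1)$ an $(M,\zeta)$-masking pair with weight $w$ if, for every configuration $z$ and every set $S$ of its indices,
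\begin{align}\label{eq:mask}
\left|\bE_{\Lambda_1}\prod_iG_{k_i}(z_i)\prod_{i\in S}\theta(z_i)-\bE_{\Lambda_0}\prod_iG_{k_i}(z_i)\prod_{i\in S}\big(\theta(z_i)-k_iw(z)\big)\right|\le\zeta.
\end{align}
On configurations with $i$ control and $j$ treated points, $1-w$ is a kernel on $K^i\times K^j$. With uniform probability measures on both factors, let $\omega_\op$ and $\omega_\HS$ be its largest operator norm and largest Hilbert--Schmidt norm over $1\le i,j\le J$.
\end{definition}

The functions $G_k$ will perturb the densities, and $\theta$ will perturb the baseline. Where $w=1$, condition \eqref{eq:mask} says that passing from $\Lambda_0$ to $\Lambda_1$ cancels a unit treatment effect. The effect is visible only through $1-w$, which requires points from both sites.

\begin{lemma}\label{lem:mask}
Fix $J$ and $\kappa_0>1$.
\begin{enumerate}
\item[(i)] There is an $(M,0)$-masking pair with $M$ constant and $\omega_\op,\omega_\HS\le1$.
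\item[(ii)] Let $\beta>1$ and fix $\eta\in(0,1/2)$. For all large $n$ and every dyadic $t\in[1/n,1/2]$, there is an $(n^{2\eta}/t,\,n^{-3})$-masking pair with
\[
\omega_\op^2\le\plog\,t^{dq_\beta},\qquad\omega_\HS^2\le\plog\,t^d.
\]
\end{enumerate}
\end{lemma}

\section{Private Differencing}\label{sec:diff}
When $a\ge a_\star$, the bound for Algorithm \ref{alg:match} no longer improves on $n^{-\beta/d}$. In this regime it is enough for each site to estimate its own regression function.

\subsection{Estimator Construction}
Each site again uses its first $n_k\wedge n$ records. Take blocks of dyadic side $h$ with $nh^d\asymp\log n$ and a sufficiently large implied constant. If every interpolation box of a block contains a record, site $k$ interpolates the first record in each box. Otherwise it uses the zero polynomial. This defines a piecewise polynomial $\hat\mu_k$.

In each region, the site computes the coefficients, in the basis $\bp$, of the $L_2$ projection of $\hat\mu_k$ onto polynomials of degree less than $\gamma$. It adds Laplace noise of scale $C(h/H)^d/\alpha$, rounds to multiples of $1/n$, and releases the result. The estimator $\hat\tau$ is the difference of the two released polynomials, clipped to $[-2,2]$.

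\begin{theorem}\label{thm:diff}
Under Assumptions \ref{as:smooth}--\ref{as:out}, for dyadic $H\ge h$, this protocol is $(\alpha,0)$-private and
\[
\bE\|\hat\tau-\tau\|_1\le\plog\left(n^{-\beta/d}+H^\gamma+\frac1{\sqrt{nH^d}}+\frac1{\alpha nH^d}\right).
\]
\end{theorem}

\subsection{Minimax Lower Bound}
The necessity of the exponent $\beta/d$ will follow from Theorem \ref{thm:lower} by letting $a$ approach $a_\star$. The other terms are present even when the baseline is known. The following bound is standard (compare \cite{CCV24}), and we include its short proof.

\begin{lemma}\label{lem:standard}
Under Assumptions \ref{as:smooth}--\ref{as:out}, $\Rpool\gtrsim n^{-\gamma/(2\gamma+d)}$. If $\delta\le1/n\le\alpha\le1$, then also $\Rcen\gtrsim(n\alpha)^{-\gamma/(\gamma+d)}$.
\end{lemma}

\section{Further Discussions}\label{sec:disc}
Our lower bounds concern privacy against adversaries with unlimited computing power. After discretization, the curator's estimator is computable in polynomial time. Assuming oblivious transfer, two sites that follow the protocol can therefore evaluate it by secure computation, which gives computational differential privacy \cite{MPRV09}. Thus, for $\beta<\beta_\star$, cryptographic tools offer a faster rate of convergence than any protocol whose privacy is unconditional.

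Uncertainty about the covariate densities is essential for the gap. If $g_k$ were known, site $k$ could estimate the local polynomial projection of $\mu_k$ without bias by inverse density weighting. At a fixed privacy level, the difference of these estimates would attain the oracle rate.

The main question we leave open is the exact two-site exponent for $3/2<\beta<\beta_\star$. Our bound on $\omega_\op$ deteriorates there because of clusters of three or more points. A tight cluster at one site predicts a smooth baseline on a larger set than a single record does, and we do not know whether a private protocol can exploit this. We have also assumed equal group sizes, known smoothness and densities bounded away from zero. The lower bounds remain valid for larger model classes, but the upper bounds would need new arguments.

\appendix
\section{Auxiliary Lemmas}
We use two standard facts about privacy \cite{DMNS06}. If changing one record changes a vector by at most $\Delta$ in $\ell_1$ norm, then adding independent Laplace noise of scale $\Delta/\alpha$ is $(\alpha,0)$-private. An $(\alpha,\delta)$-private mechanism is $(l\alpha,le^{l\alpha}\delta)$-private with respect to $l$ changes.

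\begin{lemma}[Assouad's lemma; see \cite{Tsy09}]\label{lem:assouad}
Let the functions $\tau_j$ have disjoint supports, and put $\tau^v=\sum_jv_j\tau_j$ for binary vectors $v$. Let $P_v$ be probability laws such that $P_v$ and $P_{v'}$ are within total variation $1/2$ whenever $v,v'$ differ in one coordinate. Then every estimator satisfies $\max_v\bE_{P_v}\|\hat\tau-\tau^v\|_1\ge\frac14\sum_j\|\tau_j\|_1$.
\end{lemma}

For $\beta>1$, put $p=\lceil\beta\rceil$. For $0<s\le1$, define on $K$ the submultiplicative norm
\[
\|f\|_{(s)}=\sum_{|\iota|\le p}s^{|\iota|}\|\partial^\iota f\|_\infty/\iota!.
\]
Interpolating between derivatives of orders $p-1$ and $p$ gives $\|f\|_{C^\beta}\lesssim s^{-\beta}\|f\|_{(s)}$. For a function $F(u;z_1,\dots,z_N)$ on $K^{N+1}$, consider all countable pointwise expansions
\[
F(u;z)=\sum_lf_l(u)\prod_{i=1}^Na_{l,i}(z_i),\qquad|a_{l,i}|\le1,
\]
with real measurable factors. Let $\cost(F)$ be the infimum of $\sum_l\|f_l\|_{C^\beta}$, and let $\cost_s(F)$ be the infimum of $\sum_l\|f_l\|_{(s)}$. Both are subadditive, $\cost_s$ is submultiplicative, and $\cost(F)\lesssim s^{-\beta}\cost_s(F)$.

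\begin{lemma}\label{lem:fourier}
Fix $\Phi\in C_c^\infty(\bR^d)$. Uniformly in $s,s'\in(0,1]$, the functions $\Phi((u-z_i)/s)$ and $\Phi((z_i-z_j)/s')$ have $\cost_s\lesssim1$.
\end{lemma}
\begin{proof}
Expand $\Phi(\cdot/s)$ in a Fourier series with a sufficiently large fixed period. The coefficient at $l\in\mathbb Z^d$ is $O(s^d(1+s|l|)^{-d-p-1})$. A sine or cosine of a difference is a sum of two products, and the factor depending on $u$ has norm $\|\cdot\|_{(s)}\lesssim(1+s|l|)^p$. Since $\sum_ls^d(1+s|l|)^{-d-1}\lesssim1$, the first claim follows. The second follows in the same way, with $s'$ in place of $s$ and no factor depending on $u$.
\end{proof}

\section{Proof of Main Theorems}
\subsection{Proof of Theorems \ref{thm:low}--\ref{thm:strong}}
Put $\lambda(r)=(rn^{\beta/d})^{d/(\beta\wedge1)}$. By \eqref{eq:rho}, $r=n^{-\rho(q,a)}$ solves
\begin{align}\label{eq:balance}
n^{1-2a}\,\lambda(r)^q\,r^{2+d/\gamma}=1.
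\end{align}
For $q>0$, the exponent $\rho(q,a)$ is a weighted average, with positive weights, of $\beta/d$ and $(1-2a)/(2+d/\gamma)$. Hence $\beta/d<\rho(q,a)<1/2$ for $0\le a<a_\star$, and $\rho(q,a_\star)=\beta/d$.

Suppose $\beta<\beta_\star$ and $\alpha\asymp n^{-a}$ with $0\le a<a_\star$. In Theorem \ref{thm:upper}, take $H\asymp r^{1/\gamma}$ and $t^d\asymp\lambda(r)$. Use $r=n^{-\rho(2,a)}$ for two sites, and $r=n^{-\rho(1)}$ for the curator at fixed $\alpha$. These choices are admissible, because $\lambda(r)\le1$ and $nH^d\gtrsim r^{-2}\to\infty$ by \eqref{eq:balance}. In both cases the risk is $O(r)$. Theorem \ref{thm:lower} gives the stated lower bounds.

If $\beta\ge\beta_\star$ and $\alpha$ is fixed, take $t=1$ and $H\asymp n^{-1/(2\gamma+d)}$. Theorem \ref{thm:upper} gives $\Rtwo\lesssim n^{-\gamma/(2\gamma+d)}$, which matches Lemma \ref{lem:standard}. In this case $\rho(q)\ge\rho(0)$, so the second terms in Theorem \ref{thm:low} do not affect the order. This proves Theorems \ref{thm:low} and \ref{thm:all}, and Theorem \ref{thm:strong} for $a<a_\star$.

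For $a\ge a_\star$, the upper bound is Theorem \ref{thm:diff} with $H\asymp n^{-1/(2\gamma+d)}\vee(n\alpha)^{-1/(\gamma+d)}$. Lemma \ref{lem:standard} accounts for two of the three exponents. The exponent $\beta/d$ affects the minimum only if $\beta<\beta_\star$, that is, if $a_\star>0$. The risk is nonincreasing in $\alpha$, so Theorem \ref{thm:lower} then gives $\Rtwo\ge n^{-\rho(2,a')-o(1)}$ for every $a'\in[0,a_\star)$. Let $a'\uparrow a_\star$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
For every input, $|Z|\lesssim1$. Changing one record affects the reports of at most two blocks. So, for fixed signs and fixed $n_k$, the vector of all sums has $\ell_1$ sensitivity $O(1)$. This proves privacy for both procedures.

For the risk, we may assume that site $k$ uses $n_k$ records, at an additive cost of $O(e^{-cn})$. Different blocks are then independent. Since $nh^d\asymp1$, Assumption \ref{as:cov} shows that a site reports a given cell $c$ with probability of order $t^d$. We claim that
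\begin{align}\label{eq:bias}
\bE[Z\mid\text{site $k$ reports }c]=\mu_k(c)+O(t^{\beta\wedge1}h^\beta).
\end{align}
Both $\mu_0$ and $\mu_1$ have bounded $C^\beta$ norm, so this is immediate for $\beta\le1$. For $\beta>1$, condition on the covariates and let $P$ interpolate $\mu_k$ at the $s$ nodes. The conditional bias is $(\mu_k-P)(X)-(\mu_k-P)(c)$. On the block, the Taylor remainder of $\mu_k$ is $O(h^\beta)$ and its gradient is $O(h^{\beta-1})$. Interpolation reproduces the Taylor polynomial and is uniformly stable, so $|\nabla(\mu_k-P)|\lesssim h^{\beta-1}$. As $|X-c|\lesssim th$, \eqref{eq:bias} follows.

Fix a region, and let $\pi_c\asymp t^{2d}$ be the probability that both sites report $c$. Averaging over the noise and the signs gives
\[
\Gamma\triangleq\bE\hat\Gamma=\sum_c\pi_c\bp(c)\bp(c)^\top,\qquad
b\triangleq\bE\hat b=\sum_c\pi_c\bp(c)\big(\tau(c)+O(t^{\beta\wedge1}h^\beta)\big).
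\]
The $Nt^{-d}$ cell centers form a regular grid with at least $\lceil\gamma\rceil$ points per side. The average of $\bp\bp^\top$ over such a grid is positive definite, and it has a positive definite limit under refinement. Hence all eigenvalues of $\Gamma$ are of order $Nt^d$. By Taylor's theorem, there is a bounded vector $\vartheta$ with $|\tau-\bp^\top\vartheta|\lesssim H^\gamma$ on the region. Therefore
\[
\|b-\Gamma\vartheta\|\lesssim Nt^d(t^{\beta\wedge1}h^\beta+H^\gamma).
\]

Each signed sum has at most $B\asymp\alpha^{-2}$ bounded terms with independent signs. So all coordinates of $U^k,V^k$ have fourth moments $O(B^2)$. By the Cauchy--Schwarz inequality, each summand of $\hat\Gamma$ and $\hat b$ has second moment $O(B^2)$. We may assume $N\ge B$, since otherwise the claimed bound is trivial. Batches are independent, and so
\begin{align}\label{eq:noise}
\bE\|\hat\Gamma-\Gamma\|+\bE\|\hat b-b\|\lesssim\sqrt{(N/B)B^2}\asymp\sqrt N/\alpha.
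\end{align}
On the event $\|\hat\Gamma-\Gamma\|\le\lambda_{\min}(\Gamma)/2$, we have
\[
\|\hat\Gamma^{-1}\hat b-\vartheta\|\lesssim(Nt^d)^{-1}\big(\|\hat b-b\|+\|b-\Gamma\vartheta\|+\|\hat\Gamma-\Gamma\|\big).
\]
By Markov's inequality, the complement has probability $O(1/(\alpha t^d\sqrt N))$, and the error there is at most $4$. Since $N\asymp nH^d$, integrating over the regions proves the first bound.

For the curator, $\Gamma$ and $b$ are unchanged. Each block gives a match with probability $O(t^d)$, so the right side of \eqref{eq:noise} becomes $\sqrt{Nt^d}+1/\alpha$. The rest of the argument is the same. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Decreasing $\kappa$ shrinks the model, so assume $\kappa\le2$. Set $\kappa_0=\kappa^{2^{-d-1}}$. We use outcomes in $\{\pm1\}$, and we may assume that estimators take values in $[-2,2]$.

\paragraph{Step 1: Poisson samples.}
Let $\tilde g_k$ take values in $[\kappa^{-1/2},\kappa^{1/2}]$, so that $g_k=\tilde g_k/\int\tilde g_k$ satisfies Assumption \ref{as:cov}. Suppose site $k$ observes a Poisson process on $[0,1]^d\times\{\pm1\}$ with intensity $n\tilde g_k(x)(1+y\mu_k(x))$. The total intensity is at least $\sqrt2\,n$, so there are at least $n$ points except with probability $e^{-cn}$.

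Given a protocol for $n$ records, each site pads its points with dummy records if there are fewer than $n$, draws a uniformly random ordered subsample of size $n$, and runs the protocol. The risk increases by at most $O(e^{-cn})$. If one point is added to the process, the two subsamples can be coupled to differ in at most one position. Indeed, whenever the new point is selected, replace it by a uniformly chosen unselected point, or by a dummy if there is none. So the new protocol is $(\alpha,\delta)$-private with respect to adding or removing a point. It suffices to bound the risk of such protocols from below.

\paragraph{Step 2: The priors.}
Take an $(M,\zeta)$-masking pair and parameters $r,H,\ell\to0$, with $1/H$ an integer, such that
\begin{align}\label{eq:valid}
r\le c_0H^\gamma,\qquad rM\le c_0\ell^\beta,\qquad\ell\le H/8,\qquad m\triangleq4n(2\ell)^d\le1/2.
\end{align}
Here $c_0>0$ is a small constant. Partition $[0,1]^d$ into regions of side $H$. In region $j$, let $\tau_j$ be $r$ times a rescaled copy of a fixed nonzero smooth bump supported in $[1/4,3/4]^d$.

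Call the half-open cubes of side $2\ell$ centered at points of $\ell\mathbb Z^d$ \emph{patches}. Color them with $2^d$ colors according to the parities of their indices. Patches of one color are disjoint. Let $(\psi_E)$ be a smooth partition of unity subordinate to the patches, obtained by translating and rescaling a fixed function. We use only those patches $E$ that meet the support of some $\tau_j$. Such a patch lies in region $j$. We put $f_E=\tau_j\psi_E$ and identify $E$ with $K$ by rescaling.

Give each patch a state $s_E\in\{0,1\}$, and draw $(G_0^E,G_1^E,\theta^E)\sim\Lambda_{s_E}$ independently across patches. Extend $G_k^E$ by $1$ outside $E$, and define
\begin{align}\label{eq:prior}
\tilde g_k=\prod_EG_k^E,\qquad\mu_k=\sum_Ef_E\cdot(\theta^E+ks_E).
\end{align}
Each point lies in at most $2^d$ patches, so $\tilde g_k\in[\kappa^{-1/2},\kappa^{1/2}]$. In the rescaled coordinates of $E$, each derivative of $f_E$ is $O(r)$. Hence $\|\mu_0\|_{C^\beta}\lesssim rM\ell^{-\beta}$, and $|\mu_k|\le1/2$ for all choices of states.

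For a binary vector $v$, give state $v_j$ to every patch of region $j$. Then $\mu_1-\mu_0=\sum_jv_j\tau_j$, and Assumption \ref{as:smooth} holds by \eqref{eq:valid}. Let $P_v$ be the law of the transcript under this prior. By Lemma \ref{lem:assouad}, the risk is $\gtrsim r$ provided that neighboring laws $P_v,P_{v'}$ are within total variation $1/2$.

To pass from $v_j=0$ to $v_j=1$, switch the patches of region $j$ one color at a time. The intermediate priors need not satisfy the smoothness assumption on $\tau$, but they define valid Poisson experiments. By the triangle inequality, it suffices to bound the total variation for one of these $2^d$ switches. By convexity, we may also fix the triples of all patches that are not being switched. There remain $T\lesssim nH^d/m$ disjoint patches. The observations outside them are independent across sites and unaffected by the switch, so we treat them as private randomness.

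\paragraph{Step 3: Slots.}
On a patch being switched, \eqref{eq:prior} reads
\[
\tilde g_k=\bar g_kG_k,\qquad\mu_k=\bar\mu_k+f\cdot(\theta+ks),
\]
where $\bar g_k,\bar\mu_k,f$ are fixed, $|f|\lesssim r$, and $s$ is the state. The process of site $k$ in this patch can be generated as follows. Draw $N_k\sim\mathsf{Poi}(m)$ \emph{slots}. Independently, each slot holds a point $(x,y)$ with density $\tilde g_k(x)(1+y\mu_k(x))/4$, relative to the uniform law on the patch times counting measure. With the remaining probability, which is at least $1/4$, the slot is void.

Replace $N_k$ by $N_k\wedge J$. Over all patches this costs at most $2Tm^{J+1}\lesssim nm^J$ in total variation. Let $A$ and $B$ be the lists of slots of the two sites in the patch, and let $\varnothing$ denote the list of length zero. Each list equals $\varnothing$ with probability at least $1-m$. Changing a list requires at most $2J$ additions and removals of points. The protocol is therefore $(2J\alpha,O(\delta))$-private with respect to changing one list.

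\paragraph{Step 4: A comparison law.}
For a configuration $z$ with outcomes $y=(y_i)$, and for $s\in[0,1]$, define
\[
p_s(z,y)=\prod_i\frac{\bar g_{k_i}(z_i)G_{k_i}(z_i)}4\Big(1+y_i\big[\bar\mu_{k_i}(z_i)+f(z_i)(\theta(z_i)+k_is)\big]\Big),
\]
and put $p_*(z,y)=p_{1-w(z)}(z,y)$. These functions depend on the triple $(G_0,G_1,\theta)$. Expanding the product in the variables $\theta(z_i)$ and applying \eqref{eq:mask} gives
\begin{align}\label{eq:match}
|\bE_{\Lambda_1}p_1(z,y)-\bE_{\Lambda_0}p_*(z,y)|\lesssim\zeta.
\end{align}
Also, for every triple,
\begin{align}\label{eq:defect}
|p_*(z,y)-p_0(z,y)|\lesssim r\,(1-w(z)).
\end{align}

Fix the numbers of slots. For slot contents consisting of points $(z,y)$ and a set $\mathcal V$ of void slots, define
\[
\cS p=\sum_{\mathcal U\subseteq\mathcal V}(-1)^{|\mathcal U|}\int p\big((z,z_{\mathcal U}),(y,y_{\mathcal U})\big)\,d(z_{\mathcal U},y_{\mathcal U}),
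\]
where a point placed in a void slot carries the label of that slot's site. The probability of a void is one minus the integral of the point density. Hence $\cS p_0$ and $\cS p_1$ are the densities of the slot contents in states $0$ and $1$, given the triple.

For each of $p_0,p_1,p_*$, integrating $\cS p$ over all values of one slot, including void, gives the same expression with that slot deleted. This has two consequences. First, $\cS p_*$ has total mass one. Second, its marginal for either site involves only pure configurations, where $p_*=p_0$. Moreover, $\cS p_0$ is bounded above and below by positive constants, and $|\cS p_*-\cS p_0|\lesssim r$ by \eqref{eq:defect}. So $\cS p_*$ is a probability density for large $n$.

Now let the numbers of slots be random again. For a fixed triple, let $Q$ and $P$ be the laws of $(A,B)$ defined by $\cS p_0$ and $\cS p_*$. Under $Q$ the two lists are independent, and $P$ has the same marginals. The function $D=dP/dQ-1$ is $O(r)$ and vanishes if either list is $\varnothing$.

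Given $(N_0,N_1)=(i,j)$, \eqref{eq:defect} bounds $|D|$ by $O(r)$ times a sum of $O(1)$ kernels. Each is obtained from $1-w$ by integrating out some variables, which increases neither the operator norm nor the Hilbert--Schmidt norm. The conditional kernel therefore has operator norm $O(r\omega_\op)$ and Hilbert--Schmidt norm $O(r\omega_\HS)$. In the unconditional operator, this piece is multiplied by $\sqrt{\bP(N_0=i)\bP(N_1=j)}$, which is at most $m$ for $i,j\ge1$. Summing over $1\le i,j\le J$ gives
\begin{align}\label{eq:norms}
\|D\|_\op\lesssim mr\omega_\op,\qquad\bE_QD^2\lesssim m^2r^2\omega_\HS^2.
\end{align}

Before the switch, the law of a patch is the $\Lambda_0$-mixture of $Q$. By \eqref{eq:match}, its law after the switch is within total variation $O(\zeta)$ of the $\Lambda_0$-mixture of $P$. The mixing distribution is the same in both, so by convexity we may fix the triples of all $T$ patches. Lemma \ref{lem:info}, \eqref{eq:norms} and Pinsker's inequality then give
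\begin{align}\label{eq:tv}
\mathrm{TV}(P_v,P_{v'})\lesssim\sqrt{nH^dr^2\big(\alpha^2m^2\omega_\op^2+\delta\big)}+nm^J+\frac{n\zeta}m.
\end{align}
Since $\delta\le1/n$, the contribution of $\delta$ is $O(r)$. For pooled data, we use $\KL\le\sum\bE_QD^2$ in place of Lemma \ref{lem:info}. This gives \eqref{eq:tv} for the laws of the full data, with the square root replaced by
\begin{align}\label{eq:tvpool}
\sqrt{nH^dr^2\,m\,\omega_\HS^2}.
\end{align}

\paragraph{Step 5: Choice of parameters.}
Let $\rho=\rho(q_\beta,a)$ for two sites and $\rho=\rho(1)$ for pooled data, and put $r_0=n^{-\rho}$. Recall that $\beta/d<\rho<1/2$.

Suppose $\beta\le1$. Put $\eta=(d\rho/\beta-1)/2>0$ and $J=\lceil2/\eta\rceil$, and use Lemma \ref{lem:mask}(i). Take $r=cr_0$, $\ell\asymp r^{1/\beta}$ and $H\asymp r^{1/\gamma}$. Because $\beta\le\gamma$, the constants in $\ell$ and $H$ can be chosen independently of $c\in(0,1)$ so that \eqref{eq:valid} holds. Then $m\asymp\lambda(r)$ and $m\le n^{-\eta}$ for large $n$, so $nm^J\le1/n$. By \eqref{eq:balance}, the square root in \eqref{eq:tv} or \eqref{eq:tvpool} is $O(c)+o(1)$. A small constant $c$ proves (i).

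Suppose $\beta>1$. Fix a small $\eta>0$ and put $J=\lceil2/\eta\rceil$. Use Lemma \ref{lem:mask}(ii) with dyadic $t\asymp r_0n^{\beta/d}$, so that $t\in[1/n,1/2]$ and $t^d\asymp\lambda(r_0)$. Choose $\ell$ such that $m=n^{-\eta}$, and take $r=n^{-3\eta}r_0$ and $H\asymp r^{1/\gamma}$. Since $\beta<d$,
\[
rM\asymp n^{-\beta/d-\eta}=o(\ell^\beta).
\]
Also $nr_0^{d/\gamma}\ge r_0^{-2}$ by \eqref{eq:balance}, so $\ell=o(H)$ when $\eta$ is small. Thus \eqref{eq:valid} holds. The last two terms of \eqref{eq:tv} are at most $1/n$. By \eqref{eq:balance}, the square root in \eqref{eq:tv} or \eqref{eq:tvpool} is at most $\plog\,n^{-3\eta}+o(1)$. The risk is therefore $\gtrsim n^{-\rho-3\eta}$. As $\eta$ is arbitrarily small, (ii) follows. \qed

\subsection{Proof of Theorem \ref{thm:diff}}
Let $N=(H/h)^d$. The function $\hat\mu_k$ is bounded for every input, and one record affects it on at most two blocks. So the projection coefficients have $\ell_1$ sensitivity $O(1/N)$, which proves privacy.

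As before, we may work with Poisson samples. A given block has an empty box with probability at most $1/n$. Stability of interpolation then gives $\|\bE\hat\mu_k-\mu_k\|_\infty\lesssim h^\beta+1/n$. Each coefficient is an average of $N$ independent bounded variables, so its standard deviation is $O(N^{-1/2})$. Noise and rounding contribute $O(1/(\alpha N)+1/n)$. By linearity, the projections of $\mu_1$ and $\mu_0$ differ by the projection of $\tau$, which is within $O(H^\gamma)$ of $\tau$. Substituting $h^d\asymp\log n/n$ completes the proof. \qed

\section{Proof of Main Lemmas}
\subsection{Proof of Lemma \ref{lem:info}}
Write $A=(A_j)_j$ and $B=(B_j)_j$. A transcript $\pi$ occurs exactly when each site's input and private randomness are consistent with that site's messages in $\pi$. Hence
\begin{align}\label{eq:rect}
\bP(\Pi=\pi\mid A,B)=F_\pi(A)F'_\pi(B)
\end{align}
for some nonnegative functions $F_\pi,F'_\pi$. In particular, $A$ and $B$ are independent given $\Pi$ under $Q$. All mutual informations below are computed under $P$.

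We first reduce to one pair, following \cite{HLPS19}. By (a) and the chain rule,
\[
I(A;B)=\KL(P_\Pi\|Q_\Pi)+\bE_P\KL(P_{AB|\Pi}\|Q_{AB|\Pi})\ge\KL(P_\Pi\|Q_\Pi)+I(A;B\mid\Pi).
\]
These quantities are finite by (b). Moreover, $I(A;B)=\sum_jI(A_j;B_j)$, and
\[
I(A;B\mid\Pi)=\sum_jI(A_j;B\mid\Pi,A_{<j})\ge\sum_jI(A_j;B_j\mid\Pi,A_{<j},B_{>j}).
\]
It follows that
\begin{align}\label{eq:tensor}
\KL(P_\Pi\|Q_\Pi)\le\sum_j\big[I(A_j;B_j)-I(A_j;B_j\mid\Pi,A_{<j},B_{>j})\big].
\end{align}

Fix $j$ and condition on $(A_{<j},B_{>j})$ under $P$. The law of $(A_j,B_j)$ is unchanged, and $A_{>j}$, $B_{<j}$ and $(A_j,B_j)$ are conditionally independent. Averaging \eqref{eq:rect} over $A_{>j}$ and $B_{<j}$ gives a channel from $(a,b)=(A_j,B_j)$ to $\pi$. This channel still has product form and is still $(\alpha,\delta)$-private. From now on, $P$ and $Q$ denote the joint laws of $(a,b,\pi)$ obtained by feeding the two laws of $(A_j,B_j)$ into this channel, and $D=D_j$. Since $Q_{ab|\pi}$ is a product measure, the chain rule gives
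\begin{align}\label{eq:single}
I(a;b)-I(a;b\mid\pi)=\KL(P_{a\pi}\|Q_{a\pi})+\KL(P_{b\pi}\|Q_{b\pi})-\KL(P_\pi\|Q_\pi).
\end{align}
By symmetry, it is enough to bound the first term on the right.

Let $u_\pi=dQ_{a|\pi}/dQ_a$ and $v_\pi=dQ_{b|\pi}/dQ_b$. Write $\bE_a,\bE_b,\bE_\pi$ for integration against the marginals of $Q$. The density of $P_{a\pi}$ with respect to $Q_{a\pi}$ is $1+(Dv_\pi)(a)$, where $(Dv)(a)=\bE_b[D(a,b)v(b)]$. Bounding the divergence by the $\chi^2$ divergence, we obtain
\begin{align}\label{eq:chi}
\KL(P_{a\pi}\|Q_{a\pi})\le\bE_\pi\bE_a\big[u_\pi(a)\,(Dv_\pi)(a)^2\big].
\end{align}
By (b), $|Dv_\pi|\le\varepsilon\mathbf 1(a\ne\varnothing)$.

Under $Q$, the law of $\pi$ given $a$ has density $u_\pi(a)$ with respect to $Q_\pi$. Privacy, averaged over $b$, gives $\bE_\pi(u_\pi(a)-e^\alpha u_\pi(a'))_+\le\delta$. Averaging over $a'$ and using Jensen's inequality gives $\bE_\pi(u_\pi(a)-e^\alpha)_+\le\delta$. The same two bounds hold for $v_\pi$. Put $\bar\alpha=e^\alpha(e^\alpha-1)$. Then
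\[
v_\pi(b)-v_\pi(b')\le\bar\alpha+\big(v_\pi(b)-e^\alpha v_\pi(b')\big)_++(e^\alpha-1)\big(v_\pi(b')-e^\alpha\big)_+ .
\]
Applying this in both directions yields $\bE_\pi(|v_\pi(b)-v_\pi(\varnothing)|-\bar\alpha)_+\le2e^\alpha\delta$. By clipping at $\pm\bar\alpha$, we can therefore write $v_\pi-v_\pi(\varnothing)=v'_\pi+v''_\pi$ with
\[
|v'_\pi(b)|\le\bar\alpha\mathbf 1(b\ne\varnothing),\qquad\bE_\pi|v''_\pi(b)|\le2e^\alpha\delta\,\mathbf 1(b\ne\varnothing).
\]
By (a), $D$ annihilates constants, so $Dv_\pi=Dv'_\pi+Dv''_\pi$. Consequently,
\[
(Dv_\pi)^2=(Dv'_\pi)^2+2(Dv_\pi)(Dv''_\pi)-(Dv''_\pi)^2\le(Dv'_\pi)^2+2\varepsilon|Dv''_\pi|.
\]
Using (c) for the first term and (b) for the second,
\[
\bE_\pi\bE_a(Dv_\pi)^2\le m\bar\alpha^2\varrho^2+4e^\alpha m\delta\varepsilon^2.
\]
Finally, insert $u_\pi\le e^\alpha+(u_\pi-e^\alpha)_+$ into \eqref{eq:chi}. The positive part contributes at most $m\delta\varepsilon^2$. Since $\bar\alpha\le C(\alpha_0)\alpha$, the right side of \eqref{eq:single} is at most $C(\alpha_0)m(\alpha^2\varrho^2+\delta\varepsilon^2)$. This holds for every value of the conditioning variables, and \eqref{eq:tensor} completes the proof. \qed

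\subsection{Proof of Lemma \ref{lem:mask}}
For (i), let $w$ be the indicator that the configuration is pure. Take $G_1\equiv1$, and take $G_0\equiv x$ and $\theta\equiv My$ to be constant functions. Here $(x,y)$ ranges over a fixed product grid with $J+1$ values of $x$ in $[1,\kappa_0]$ and $2J+1$ values of $y$ in $[-1,1]$. Let $\Lambda_0$ be uniform on the grid. Then \eqref{eq:mask} holds with $\zeta=0$ provided that
\[
\bE_{\Lambda_1}[x^iy^l]=\bE_{\Lambda_0}\big[x^i(y-M^{-1}\mathbf 1(i=0))^l\big],\qquad0\le i\le J,\quad0\le l\le2J.
\]
This linear system for the weights of $\Lambda_1$ is invertible, because its matrix is a tensor product of Vandermonde matrices. As $M\to\infty$, its solution tends to the uniform weights, so the solution is positive for a large constant $M$. The equation with $i=l=0$ says that the weights sum to one. This proves (i).

For (ii), recall that $p=\lceil\beta\rceil\ge2$. We first construct $w$ and, for each number of control and treated points, a function $F(u;z)$ such that
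\begin{align}\label{eq:interp}
F(z_i;z)=k_iw(z)\ \text{ for all }i,\qquad\cost(F)\le\plog/t.
\end{align}
We then bound the norms of $1-w$ and build the priors. For nonempty pure configurations, let $F$ be the common label and $w=1$. Consider now mixed configurations with $N\le2J$ points.

\paragraph{Step 1: Interpolating the labels.}
Fix a smooth, radially nonincreasing function $\varphi$ that equals $1$ on $\{|x|\le1\}$ and $0$ on $\{|x|\ge2\}$. Put $\chi_t(x)=\varphi(x/t)$, and $\chi_s(x)=\varphi(x/s)-\varphi(2x/s)$ for dyadic $s>t$. These functions are nonnegative and sum to $1$ on the unit ball.

A \emph{type} $\sigma$ assigns a dyadic length $\sigma_{ij}\in[t,1]$ to each edge of the complete graph on the $N$ indices. Put
\[
\chi_\sigma(z)=\prod_{i<j}\chi_{\sigma_{ij}}(z_i-z_j).
\]
There are at most $\plog$ types, and $\sum_\sigma\chi_\sigma=1$. On the support of $\chi_\sigma$ we have $|z_i-z_j|\le2\sigma_{ij}$, and also $|z_i-z_j|\ge\sigma_{ij}/2$ if $\sigma_{ij}>t$. By Lemma \ref{lem:fourier}, $\cost_s(\chi_\sigma)\lesssim1$ for every $s$.

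Let $e_1\le\dots\le e_{N-1}$ be the edge lengths of a minimum spanning tree for $\sigma$, and set $e_j=1$ for $j\ge N$. Let $e_*$ be the smallest length of an edge joining different labels. We use two standard consequences of the greedy algorithm. Some minimum spanning tree contains a shortest edge joining different labels. Also, the $j$-th smallest length in any spanning tree is at least $e_j$. Put
\[
\Delta=e_1\cdots e_{p-1}\,e_p^{\beta-p+1}.
\]
Call $\sigma$ \emph{good} if $e_*\ge t^{1/\beta}$ or $\Delta>t$, and \emph{bad} otherwise. For each good type, we construct $F_\sigma$ with $F_\sigma(z_i;z)=k_i$ on the support of $\chi_\sigma$, and with $\cost(\chi_\sigma F_\sigma)\lesssim1/t$.

If $e_*\ge t^{1/\beta}$, then $e_*>t$, and points with different labels are at least $e_*/2$ apart. Take
\[
F_\sigma(u;z)=1-\prod_{i:\,k_i=1}\Big(1-\varphi\big(4(u-z_i)/e_*\big)\Big).
\]
This has the required values. Lemma \ref{lem:fourier} with $s=e_*$ gives $\cost(\chi_\sigma F_\sigma)\lesssim e_*^{-\beta}\le1/t$.

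Otherwise $\Delta>t$. Then $e_1>t$, so every edge has length greater than $t$. Fix a treated point $x$. List the other points as $x_1,\dots,x_{N-1}$ in order of the lengths $d_1\le\dots\le d_{N-1}$ that $\sigma$ assigns to their edges with $x$. Set $d_j=1$ for $j\ge N$, and put $s=d_p$. The edges at $x$ form a spanning tree, so $d_j\ge e_j$. Choose smooth, compactly supported vector fields with $\Phi_1(v)=v$ for $|v|\le1$ and $\Phi_2(v)=v/|v|^2$ for $1/2\le|v|\le2$. Define
\[
L_x(u)=\varphi\Big(\frac{4(u-x)}s\Big)\prod_{j<p\wedge N}\left[1+\frac s{d_j}\Big\langle\Phi_1\Big(\frac{u-x}s\Big),\Phi_2\Big(\frac{x-x_j}{d_j}\Big)\Big\rangle\right].
\]
Clearly $L_x(x)=1$. On the support of $\chi_\sigma$, the cutoff vanishes at $x_j$ for $j\ge p$. For $j<p$, wherever the cutoff is nonzero, the $j$-th bracket equals $1+\langle u-x,x-x_j\rangle/|x-x_j|^2$, which vanishes at $u=x_j$. So $L_x$ vanishes at all other points. By Lemma \ref{lem:fourier},
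\[
\cost(\chi_\sigma L_x)\lesssim s^{-\beta}\prod_{j<p}\frac s{d_j}=\frac1{d_1\cdots d_{p-1}d_p^{\beta-p+1}}\le\frac1\Delta<\frac1t.
\]
Let $F_\sigma$ be the sum of $L_x$ over the treated points.

Now put $w=\sum_{\sigma\text{ good}}\chi_\sigma$ and $F=\sum_{\sigma\text{ good}}\chi_\sigma F_\sigma$. Then \eqref{eq:interp} holds. The function $w$ is symmetric within each group. By averaging over permutations, we may take $F$ to be symmetric within each group as well.

\paragraph{Step 2: Norms of the defect.}
We have $1-w=\sum_{\sigma\text{ bad}}\chi_\sigma$, so it suffices to treat one bad type. For such a type,
\begin{align}\label{eq:bad}
e_*<t^{1/\beta},\qquad\prod_je_j\le\Delta\le t.
\end{align}
Integrating along a minimum spanning tree shows that the support of $\chi_\sigma$ has volume $O(\prod_je_j^d)=O(t^d)$. This proves the bound on $\omega_\HS$.

For the operator norm, choose the tree to contain an edge of length $e_*$ between a control point $x$ and a treated point $x'$. Partition $K$ into cubes of diameter $e_*$. Split the control variables according to the cube containing $x$, and the treated variables according to the cube containing $x'$. This writes $\chi_\sigma$ as a block operator with $O(1)$ nonzero blocks in each row and column. Its operator norm is therefore at most a constant times the largest Hilbert--Schmidt norm of a block. Within a block, $x$ ranges over volume $O(e_*^d)$. Integrating along the tree from $x$ gives
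\[
\|\chi_\sigma\|_\op^2\lesssim\Big(e_*\prod_je_j\Big)^d.
\]

It remains to check that $e_*\prod_je_j\le t^{q_\beta}$. For $\beta>2$ this is immediate from \eqref{eq:bad}. For $1<\beta\le2$, we have $\Delta=e_1e_2^{\beta-1}$ and $q\triangleq q_\beta=2\wedge(3/\beta)$. If $e_*=e_1$, then
\[
e_*\prod_je_j\le e_1^2e_2\le e_1^qe_2^{3-q}\le\Delta^q\le t^q,
\]
because $e_1\le e_2$, $q\le2$ and $3-q\ge q(\beta-1)$. Otherwise $e_2\le e_*$, since $e_*$ is one of the tree lengths. In that case
\[
e_*\prod_je_j\le\Delta\,e_2^{2-\beta}e_*\le t\cdot t^{(3-\beta)/\beta}=t^{3/\beta}\le t^q.
\]
This proves the bound on $\omega_\op$.

\paragraph{Step 3: A signed measure with the required moments.}
Fix an integer $L_0\ge(4J+4)/\eta$, and put $\kappa_1=\kappa_0^{1/L_0}$. Let $1\le M_1\le\plog/t$ be a strict upper bound on all the costs in \eqref{eq:interp}. For $0\le i,j\le J$ with $i+j\ge1$, and for $1\le l\le2J$, define
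\[
W_{ijl}(z;u_1,\dots,u_l)=\prod_{b=1}^l\big(-F(u_b;z)\big),
\]
where $z$ has $i$ control and $j$ treated points. This function is symmetric within each of its three groups of variables. Multiply out the expansion of $F$, symmetrize, and apply in each group the polarization identity
\[
\operatorname{Sym}(a_1\otimes\dots\otimes a_i)=\frac1{i!}\,\bE\Big[\epsilon_1\cdots\epsilon_i\Big(\sum_b\epsilon_ba_b\Big)^{\otimes i}\Big],
\]
where the $\epsilon_b$ are independent uniform signs. This expresses $W_{ijl}$ as a countable linear combination of tensors $a^{\otimes i}\otimes a'^{\otimes j}\otimes f^{\otimes l}$ with $|a|,|a'|\le1$ and $\|f\|_{C^\beta}\le1$. The absolute values of the coefficients sum to $O(M_1^l)$.

We realize each such tensor as a moment. By Vandermonde invertibility, there is a fixed, finitely supported signed measure on pairs $(x,y)$, as close to $(1,0)$ as we like, with the following property: it integrates $y^i$ to $1$, and every other monomial of degree at most $J$ in each variable to $0$. Putting $G_0=x+ya$, we obtain $G_0\in[\kappa_1^{-1},\kappa_1]$. For $0\le i'\le J$, the integral of $G_0^{\otimes i'}$ is then $\mathbf 1(i'=i)\,a^{\otimes i}$. We treat $G_1$ and $a'$ in the same way. Similarly, put $\theta=yM_0f$ with $y\in[0,1]$, where $M_0$ is chosen below. A finitely supported signed measure in $y$ of total variation $O(M_0^{-l})$ makes the integral of $\theta^{\otimes l'}$ equal to $\mathbf 1(l'=l)f^{\otimes l}$ for $0\le l'\le2J$.

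Take the product of these three measures, and sum over the expansions and over $(i,j,l)$. The result is a countably supported signed measure $\nu$ on triples, with total variation $\|\nu\|\lesssim\sum_{l=1}^{2J}(M_1/M_0)^l$. Choose $M_0=Cn^\eta M_1$ with $C$ large, so that $\|\nu\|\le n^{-\eta}$. Evaluating the moments of $\nu$ at points of the configuration and using \eqref{eq:interp}, we get
\begin{align}\label{eq:nu}
\int\prod_iG_{k_i}(z_i)\prod_{i\in S}\theta(z_i)\,d\nu=
\begin{cases}\prod_{i\in S}(-k_iw(z))&S\ne\emptyset,\\0&S=\emptyset.\end{cases}
\end{align}
The second case includes the empty configuration, so $\nu$ has total mass zero.

\paragraph{Step 4: Positivity.}
Combine two triples by multiplying their density factors and adding their functions $\theta$. Let $*$ be the associated convolution of measures. Its identity is the point mass $\mathbf e$ at $(1,1,0)$. With $\mathcal Z=\sum_{l=0}^{L_0}\|\nu\|^l$, define
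\[
\Lambda_0=\frac1{\mathcal Z}\sum_{l=0}^{L_0}|\nu|^{*l},\qquad
\Lambda_1=\Lambda_0+\frac1{\mathcal Z}\sum_{l=0}^{L_0-1}|\nu|^{*l}*\nu.
\]
Both have total mass one. Since $\nu\ge-|\nu|$, we have $\Lambda_1\ge\mathbf e/\mathcal Z\ge0$, so both are probability distributions. Their atoms combine at most $L_0$ atoms of $\nu$. Hence $G_k\in[\kappa_0^{-1},\kappa_0]$ and $\|\theta\|_{C^\beta}\le L_0M_0\le n^{2\eta}/t$ for large $n$.

Expanding $\prod_{i\in S}(\theta+\theta')(z_i)$ and using \eqref{eq:nu} shows that \eqref{eq:mask} would hold with zero error if $\Lambda_1$ were replaced by $\Lambda_0*(\mathbf e+\nu)$. The difference of these two measures is $\mathcal Z^{-1}|\nu|^{*L_0}*\nu$, whose total variation is at most $n^{-\eta L_0}$. On its support the integrand is $O(M_0^{2J})=O(n^{4J})$. The error is therefore $O(n^{-4})$, which is at most $n^{-3}$ for large $n$. \qed

\subsection{Proof of Lemma \ref{lem:standard}}
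Take uniform covariates, outcomes in $\{\pm1\}$, $\mu_0=0$ and $\tau=\sum_jv_j\tau_j$, where $\tau_j$ is a smooth bump of height $r=cH^\gamma$ in the $j$-th cube of side $H$. For neighboring $v,v'$, the divergence between the laws of the data is $O(nH^dr^2)$. With $H\asymp n^{-1/(2\gamma+d)}$ and $c$ small, Lemma \ref{lem:assouad} gives the first bound.

The two data sets can also be coupled so that they differ in $O(nH^dr)$ records on average. Changing one record moves the law of a private output by at most $e^\alpha-1+\delta\lesssim\alpha$ in total variation. The two output laws are therefore within $O(\alpha nH^dr)$. Taking $H\asymp(n\alpha)^{-1/(\gamma+d)}$ and $c$ small gives the second bound. \qed

\end{document}
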